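# The Exact Stopping Range of AdaBoost with Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaBoost has to run long enough to fit the signal, and to stop before it fits the noise. Bartlett and Traskin (2007) proved that it is consistent when stopped after $n^{1-\varepsilon}$ rounds on $n$ examples, and asked what happens between this time and $n^2\log n$. We answer the question for decision trees of any fixed size in any fixed dimension. Let $k$ be the number of distinct features that one branch of a tree can test. For $k\ge2$, AdaBoost stopped after $t_n$ rounds is consistent, on all distributions for which the trees have no approximation error, if and only if $t_n\to\infty$ and $t_n=o(n^2/\log^{2k-1}n)$. For $k=1$ the limit is $n^2$. The main step is a sharp lower bound on the metric entropy of tree ensembles, obtained from the second moment of a random exponential weight. This bound also gives the order of the discrepancy of boxes (Tusnády's problem) and of the small ball exponent of the Brownian sheet, in every dimension.

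## 1 Introduction

Let $P$ be a distribution of pairs $(X,Y)\in\mathbb R^d\times\{-1,1\}$. The "risk" of a function $f$ is $L(f)=P(\operatorname{sgn}f(X)\neq Y)$, and its infimum $L^*$ is the "Bayes risk". From $n$ independent examples, AdaBoost (Freund and Schapire, 1997) builds functions $f_1,f_2,\dots$ by adding one decision tree per round. A sequence of stopping times $t_n$ is "consistent" if $L(f_{t_n})\to L^*$. We determine which sequences are consistent.

The answer depends on the trees only through their *interaction order* $k$, the largest number of distinct coordinates tested along a branch. Put

$$\tau_n=n^2\quad(k=1),\qquad\qquad \tau_n=\frac{n^2}{(\log n)^{2k-1}}\quad(k\ge2).$$

We prove that $t_n$ is consistent for every distribution without approximation error if and only if

$$t_n\to\infty\qquad\text{and}\qquad t_n/\tau_n\to0 \tag{1}$$

(see Propositions 3 and 4). When $k=d$, no distribution has an approximation error, so (1) characterizes universal consistency.

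The method is to follow the $\ell_1$-norm of the ensemble along the path of the algorithm. After $T$ rounds and a rescaling, this norm is $O(\sqrt T)$ (see Proposition 1). For $k\ge2$, ensembles of norm $R$ can fit arbitrary labels on about $R\log^{k-1/2}R$ points, and on no more (see Proposition 2). This number reaches $n$ when $T$ is of order $\tau_n$. All four propositions are proved in Appendices A–D.

### Comparison with related work

Jiang (2004) showed that the AdaBoost path contains a consistent classifier. Zhang and Yu (2005) proved consistency for boosting with restricted steps. For the unmodified algorithm, Bartlett and Traskin (2007) proved consistency at $t_n=n^{1-\varepsilon}$ for base classes of finite VC dimension. Telgarsky (2013) obtained the same range for the logistic loss. These analyses stay below $n$ rounds, where the Rademacher bound $\sqrt{T/n}$ still tends to zero. In the other direction, Jiang (2002) gave one-dimensional examples in which the noise is interpolated after about $n^2\log n$ rounds. Bartlett and Traskin left the range in between as an open problem.

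Our sufficient condition uses the discrepancy bound of Nikolov (2017). The necessary condition requires a matching lower bound on the entropy of the convex hull of boxes in $\mathbb R^k$. For Lebesgue measure, this entropy is $O(\varepsilon^{-1}\log^{k-1/2}(1/\varepsilon))$ (Dunker et al., 1999; Blei, Gao and Li, 2007). The bound is sharp for $k=2$ by a theorem of Talagrand (1994), which Temlyakov (1995) reproved with Riesz products. For $k\ge3$, the best lower bound that we know of has exponent $k-1+\delta_k$ for a small $\delta_k>0$ (Bilyk, Lacey and Vagharshakyan, 2008; Blei, Gao and Li, 2007). We obtain the exponent $k-1/2$ for all $k\ge2$.

The earlier lower bounds rest on inequalities for Haar sums with *arbitrary* coefficients. We keep their test functions, but need only *random* coefficients. This lets us replace the Riesz product by an exponential weight, as in the multiplicative chaos of Kahane (1985).

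### Notation

We write $[n]=\{1,\dots,n\}$ and $\operatorname{sgn}(0)=1$. The Euclidean norm is $|\cdot|$. The relation $a\asymp b$ means that $a/b$ lies between two positive constants depending only on $k$. We set $\Lambda(x)=1$ if $k=1$ and $\Lambda(x)=(\log x)^{k-1/2}$ if $k\ge2$, so that $\tau_n=(n/\Lambda(n))^2$. We identify $\mathbb R^k$ with $\mathbb R^k\times\{0\}\subset\mathbb R^d$.

## 2 Preliminary Results

### 2.1 Trees and boxes

A tree has splits of the form $x_a\le s$ and leaves labelled $\pm1$. The base class $\mathcal H$ is either of the following:

- all trees of depth at most $q\ge1$, in which case $\ell=2^q$ and $k=\min(q,d)$;
- all trees with at most $\ell\ge2$ leaves, in which case $k=\min(\ell-1,d)$.

For $f\in\operatorname{span}\mathcal H$, let $\|f\|$ be the infimum of $\sum_i|a_i|$ over the representations $f=\sum_i a_ih_i$ with $h_i\in\mathcal H$.

A *box* in $\mathbb R^k$ is a product of intervals $(a,b]$, possibly unbounded. Let $\mathcal B$ be the set of finite sums $\sum_i a_i\mathbf 1_{B_i}$ of indicators of boxes with $\sum_i|a_i|\le1$. Both choices of $\mathcal H$ have three properties.

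- **(H1)** A tree has at most $\ell-1$ splits. It is a signed sum of at most $\ell$ indicators of boxes, each involving at most $k$ coordinates.
- **(H2)** Every $f\in\mathcal B$, read as a function of the first $k$ coordinates, has $\|f\|\le2^k$. Indeed, a box is a signed sum of at most $2^k$ orthants, and the indicator of an orthant is $(1+h)/2$ with $h\in\mathcal H$.
- **(H3)** On the first coordinate axis, the trees are exactly the left-continuous $\pm1$-valued step functions with at most $\ell-1$ jumps.

The population and empirical exponential losses are

$$Z(f)=\mathbb E\,e^{-Yf(X)},\qquad Z_n(f)=\frac1n\sum_{i\in[n]}e^{-Y_if(X_i)}.$$

Let $Z^*$ be the infimum of $Z$ over all measurable functions. We call $P$ *admissible* if $\inf_{f\in\operatorname{span}\mathcal H}Z(f)=Z^*$. This is the denseness condition of Bartlett and Traskin (2007).

**Remark 1** (admissible distributions). If $X\in\mathbb R^k$ almost surely, then $P$ is admissible. Indeed, $Z^*$ is approached by bounded functions. Each of these is an $L_1(P)$ limit of uniformly bounded step functions on finite grids, and such step functions lie in the span by (H2). In particular, every $P$ is admissible when $k=d$.

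### 2.2 Loss and norm along the AdaBoost path

Start from $f_0=0$. In round $t$, give example $i$ a weight $w_i$ proportional to $e^{-Y_if_{t-1}(X_i)}$, with $\sum_iw_i=1$. Choose $h_t\in\mathcal H$ maximizing $\sum_iw_iY_ih(X_i)$, and call the maximum $\gamma_t$. Then set

$$\alpha_t=\operatorname{artanh}\gamma_t,\qquad f_t=f_{t-1}+\alpha_th_t.$$

Ties may be broken by any measurable rule. If a tree classifies the whole sample correctly, the first round finds such a tree, and we take it as $f_t$ for all $t\ge1$. Otherwise, the classical identity is

$$\frac{Z_n(f_t)}{Z_n(f_{t-1})}=\sqrt{1-\gamma_t^2}=\frac1{\cosh\alpha_t}. \tag{2}$$

**Proposition 1.** *Let $T\ge1$ and $K>0$. There is a positive multiple $g$ of $f_T$ such that*

$$\|g\|\le K+\sqrt{2KT} \tag{3}$$

*and, for all $u\in\operatorname{span}\mathcal H$ and $\eta>0$,*

$$Z_n(g)\le\max\Big\{e^{-K},\ e^{\eta}Z_n(u),\ \Big(\frac{\|u\|^2}{2\eta T}\Big)^{\eta/4}\Big\}. \tag{4}$$

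Thus $T$ rounds correspond to norm $\sqrt T$ in both directions. The proof trades the growth of the norm against the decrease of the loss, as in Bartlett and Traskin (2007) and Mukherjee, Rudin and Schapire (2013).

### 2.3 Entropy, shattering and discrepancy

For a class $\mathcal F$, let $\operatorname{Ent}(\mathcal F,\varepsilon)$ be the logarithm of the largest size of an $\varepsilon$-separated subset of $\mathcal F$ in $L_2(\mu)$, over all finitely supported probability measures $\mu$.

A finite set $S$ is *$\varepsilon$-shattered* by $\mathcal F$ if there is a function $s$ on $S$ with the following property: for every $S'\subset S$, some $f\in\mathcal F$ satisfies $f\ge s+\varepsilon$ on $S'$ and $f\le s$ on $S\setminus S'$. Let $v(\mathcal F,\varepsilon)$ be the largest size of such a set.

We use four published results.

- **(F1)** (Rudelson and Vershynin, 2006, Theorem 1.3.) Suppose $v(\mathcal F,2\varepsilon)\le v(\mathcal F,\varepsilon)/2$ for all $\varepsilon>0$. Then, with absolute constants $c,C>0$,
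$$c\,v(\mathcal F,2\varepsilon)\le\operatorname{Ent}(\mathcal F,\varepsilon)\le C\,v(\mathcal F,c\varepsilon)\qquad\text{for all }\varepsilon>0.$$
- **(F2)** (Nikolov, 2017, Theorem 1.) Any $m\ge2$ points of $\mathbb R^k$ can be given signs whose sum over every box is at most $C_k\Lambda(m)$ in absolute value. (For $k=1$, alternate the signs.)
- **(F3)** (Pollard's inequality; Devroye, Györfi and Lugosi, 1996, Theorem 29.1.) Consider a class of $[0,b]$-valued functions whose empirical $L_1$ covering numbers at radius $\delta/8$ are at most $\mathcal N$. The probability that some empirical mean differs from its expectation by more than $\delta$ is at most $8\mathcal N e^{-n\delta^2/(128b^2)}$.
- **(F4)** (Zhang, 2004.) Every measurable $f$ satisfies $L(f)-L^*\le\sqrt{2(Z(f)-Z^*)}$.

## 3 The Critical Number of Rounds $\tau_n$

### 3.1 Entropy of tree ensembles

**Proposition 2.** *For every $k\ge1$ and all small $\varepsilon$,*

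$$\operatorname{Ent}(\mathcal B,\varepsilon)\le C_k\,\varepsilon^{-1}\Lambda(1/\varepsilon). \tag{5}$$

*Suppose furthermore that $k\ge2$. Then:*

1. *For all small $\varepsilon$, the class $\mathcal B$ contains a subset that is $\varepsilon$-separated in $L_2([0,1]^k)$ and has at least $\exp\big(c_k\,\varepsilon^{-1}\log^{k-1/2}(1/\varepsilon)\big)$ elements, where $c_k>0$.*
2. *For every $m\ge2$, there is a set $S_m$ of $m$ points of $\mathbb R^k$ such that every function $S_m\to[-1,1]$ is the restriction of an element of $\big(C_km/\Lambda(m)\big)\mathcal B$.*

**Remark 2** (origin of the exponent). There are about $2^jj^{k-1}$ dyadic boxes of volume $2^{-j}$. Comparing $\mathcal B$ with a Euclidean ball of this dimension gives the exponent $k-1$. To gain the remaining $1/2$, we attach a Gaussian coefficient to each dyadic box. We then average the boxes $(0,z]$ with a weight that favours the corners $z$ where the resulting field is of order $\sqrt j$ standard deviations. Two corners rarely share many dyadic boxes. As a result, the coefficient vector of the average has, up to a constant, the mean square length of its linear term alone.

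### 3.2 A range where AdaBoost is consistent

**Proposition 3.** *Let $P$ be admissible and $t_n=o(\tau_n)$. Let $T_n\le t_n$ be numbers of rounds, possibly depending on the data, with $T_n\to\infty$ almost surely. Then $L(f_{T_n})\to L^*$ almost surely.*

**Remark 3** (data-dependent rules). Taking $T_n=t_n$ shows that (1) is sufficient. More generally, any stopping rule becomes consistent once it is confined between two deterministic sequences that satisfy (1).

### 3.3 Inconsistency outside this range

**Proposition 4.** *Suppose that the sequence $t_n$ does not satisfy (1). Then there is an admissible $P$ such that, for every way of breaking ties,*

$$\limsup_{n\to\infty}\ \mathbb E\,L(f_{t_n})>L^*.$$

**Remark 4** (why the overfitting is harmful). Fitting noisy labels need not raise the risk, because the fit may consist of narrow spikes. Our main example prevents this. At infinitely many sample sizes, its mass lies in order $n$ small cubes with disjoint projections on each of the $k$ axes. Giving arbitrary values to the cubes costs a norm of order $n/\Lambda(n)$. Cutting into a constant fraction of them costs a norm of order $n$. Between $\tau_n$ and $o(n^2)$ rounds, AdaBoost can afford the first but not the second, so a noisy label spreads over its whole cube.

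## 4 Examples

**Example 1** (stumps). Here $k=1$ in every dimension. The consistent sequences are those with $t_n\to\infty$ and $t_n=o(n^2)$. For every $c>0$, stopping after $\lceil cn^2\rceil$ rounds fails on some distribution.

**Example 2** (larger trees). For trees of depth two in dimension $d\ge2$, the limit is $n^2/\log^3n$. For trees with a fixed number $\ell\ge d+1$ of leaves in dimension $d\ge2$, AdaBoost is universally consistent if and only if $t_n\to\infty$ and $t_n=o(n^2/\log^{2d-1}n)$. In particular, $n$ rounds and $n^{1.99}$ rounds are both consistent.

The next two examples are consequences of the entropy bound alone. In both, $k\ge2$.

**Example 3** (Tusnády's problem). Let $\chi$ be any choice of signs on $S_m$. By Proposition 2, $\chi$ is the restriction of an element of $(C_km/\Lambda(m))\mathcal B$. Since $\sum_{x\in S_m}\chi(x)^2=m$, some box $B$ has

$$\Big|\sum_{x\in S_m\cap B}\chi(x)\Big|\ge\Lambda(m)/C_k.$$

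Together with (F2), this shows that the worst-case discrepancy of $m$ points with respect to boxes is of order $\log^{k-1/2}m$. The lower bound of Matoušek, Nikolov and Talwar (2020) is of order $\log^{k-1}m$.

**Example 4** (Brownian sheet). For the Brownian sheet $W$ on $[0,1]^k$, as $\varepsilon\to0$,

$$-\log\mathbb P\Big(\sup_z|W(z)|\le\varepsilon\Big)\asymp\varepsilon^{-2}\log^{2k-1}(1/\varepsilon).$$

The upper bound is due to Dunker et al. (1999), and the lower bound for $k=2$ to Talagrand (1994). The lower bound for all $k$ is derived at the end of Appendix B.

## 5 Final Remarks

We have characterized the consistent stopping sequences of AdaBoost with decision trees. The algorithm can be run for almost $n^2$ rounds. From order two on, each further order of interaction shortens this time by a factor $\log^2n$.

As in Bartlett and Traskin (2007), each round uses a tree of least weighted error, and the base class does not change with $n$. Greedily grown trees and trees of growing size are not covered. The distribution in Proposition 4 depends on the sequence $t_n$ and is in general singular. We do not know whether the uniform distribution on the cube already fails at order $\tau_n$. Finally, our argument concerns random coefficients, and does not prove the conjectured small ball inequality for arbitrary Haar sums.

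## Appendix A. Proof of Proposition 1

If a tree classifies the whole sample correctly, take $g=Kf_T$. Otherwise, write $z_t=Z_n(f_t)$.

**The norm.** Let $\lambda_t=\log\cosh\alpha_t$ and $\lambda=\sum_{t\le T}\lambda_t$. By (2), $\lambda=-\log z_T$. We have

$$\alpha_t=\lambda_t+\log\big(1+\sqrt{1-e^{-2\lambda_t}}\big)\le\lambda_t+\sqrt{2\lambda_t}.$$

By the Cauchy–Schwarz inequality, $\|f_T\|\le\lambda+\sqrt{2T\lambda}$. Put $\theta=\min(1,K/\lambda)$ and $g=\theta f_T$. Then (3) holds. By Jensen's inequality,

$$Z_n(g)\le z_T^\theta=\max(z_T,e^{-K}).$$

**The loss.** It remains to bound $z_T$ when $z_T>e^\eta Z_n(u)$. In that case $z_t>e^\eta Z_n(u)$ for all $t\le T$. Put $A_t=\|u\|+\sum_{s\le t}\alpha_s$, so that $\|u-f_t\|\le A_t$. With the weights $w_i$ of round $t+1$, Jensen's inequality gives

$$-\eta>\log\frac{Z_n(u)}{z_t}\ge-\sum_iw_iY_i(u-f_t)(X_i)\ge-\gamma_{t+1}A_t.$$

Hence $A_0>0$ and $\gamma_{t+1}\ge\eta/A_t$. Since $\tanh$ is concave on $[0,\infty)$, we have $\log\cosh\alpha\ge\frac12\alpha\tanh\alpha$. Therefore

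$$\log\frac{z_t}{z_{t+1}}\ge\frac{\eta\,\alpha_{t+1}}{2A_t}\ge\frac\eta2\log\frac{A_{t+1}}{A_t}.$$

Summing gives $A_t\le\|u\|z_t^{-2/\eta}$, and so $\gamma_{t+1}^2\ge\eta^2z_t^{4/\eta}/\|u\|^2$. By (2),

$$z_{t+1}^{-4/\eta}\ge z_t^{-4/\eta}\Big(1+\frac{2\gamma_{t+1}^2}{\eta}\Big)\ge z_t^{-4/\eta}+\frac{2\eta}{\|u\|^2}.$$

Thus $z_T^{-4/\eta}\ge2\eta T/\|u\|^2$, which gives (4). ∎

## Appendix B. Proof of Proposition 2

Steps 1–5 prove part 1, so $k\ge2$ in these steps. All constants depend only on $k$.

**Step 1: coordinates.** For a dyadic interval $I\subset[0,1]$, let $\omega_I$ take the values $1,-1,-1,1$ on the four quarters of $I$, and vanish elsewhere. It is the difference of the Haar functions of the two halves of $I$. Hence the functions $\omega_I$ are pairwise orthogonal. Put

$$\varphi_I(z)=\frac4{|I|}\int_0^z\omega_I.$$

This function vanishes outside $I$. On $I$, it interpolates linearly the values $0,1,0,-1,0$ at equally spaced points.

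Fix $j\ge1$, and consider the dyadic boxes $R=I_1\times\dots\times I_k\subset[0,1]^k$ of volume $2^{-j}$. The *shape* of $R$ is the vector $(r_1,\dots,r_k)$ with $|I_a|=2^{-r_a}$. There are $M=\binom{j+k-1}{k-1}$ shapes and $N=M2^j$ boxes. Define

$$e_R(x)=2^{j/2}\prod_a\omega_{I_a}(x_a),\qquad\varphi_R(z)=\prod_a\varphi_{I_a}(z_a).$$

The functions $e_R$ are orthonormal in $L_2([0,1]^k)$, and

$$\langle\mathbf 1_{(0,z]},e_R\rangle=4^{-k}2^{-j/2}\varphi_R(z). \tag{6}$$

Moreover,

$$|\varphi_R|\le\mathbf 1_R,\qquad\int\varphi_R=0,\qquad\int\varphi_R^2=3^{-k}2^{-j}.$$

Let $\Phi(z)=(\varphi_R(z))_R\in\mathbb R^N$ and $\Gamma(z,z')=\langle\Phi(z),\Phi(z')\rangle$. With all integrals taken over $[0,1]^k$, we get

$$\int\Gamma(z,z)\,dz=3^{-k}M,\qquad\iint\Gamma(z,z')\,dz\,dz'=0. \tag{7}$$

Let $\mathcal C$ be the convex hull of the vectors $\pm\Phi(z)$. It is compact, because $\Phi$ is continuous.

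**Step 2: an exponential moment.** Put $\beta^2=\frac12(j+1)^{2-k}$. We claim that

$$\iint\Gamma^2e^{\beta^2|\Gamma|}\le C_1M2^{-j}. \tag{8}$$

Let $z,z'$ be independent and uniform. Let $2^{-\kappa_a}$ be the length of the smallest dyadic interval containing both $z_a$ and $z'_a$. The $\kappa_a$ are independent, and $\mathbb P(\kappa_a=i)=2^{-i-1}$ for $i\ge0$. Put $\sigma=\sum_a\kappa_a-j$.

A box of shape $(r_a)$ can contain both points only if $r_a\le\kappa_a$ for all $a$, and at most one box of each shape does. So $\Gamma=0$ when $\sigma<0$. When $\sigma\ge0$, the numbers $\kappa_a-r_a$ are nonnegative and sum to $\sigma$, which leaves at most $(\sigma+1)^{k-1}$ shapes. There are also at most $M\le(j+1)^{k-1}$ shapes in all. Hence

$$|\Gamma(z,z')|\le\min(\sigma+1,j+1)^{k-1},\qquad\text{so that}\qquad\beta^2|\Gamma(z,z')|\le\frac{\sigma+1}2.$$

The last inequality uses $k\ge2$. Next, for $s\ge0$,

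$$\mathbb P(\sigma=s)=\binom{j+s+k-1}{k-1}2^{-j-s-k}\le M(s+1)^{k-1}2^{-j-s}.$$

The left side of (8) is therefore at most

$$M2^{-j}\sum_{s\ge0}(s+1)^{3k-3}\,2^{-s}e^{(s+1)/2}.$$

The series converges because $e^{1/2}<2$. This proves (8).

**Step 3: a random weight.** Let $G$ be a standard Gaussian vector in $\mathbb R^N$. Define

$$\rho(z)=\exp\Big(\beta\langle G,\Phi(z)\rangle-\frac{\beta^2}2\Gamma(z,z)\Big),\qquad\bar\rho=\int\rho,\qquad V=\int\rho(z)\Phi(z)\,dz.$$

Then $V/\bar\rho\in\mathcal C$. The Gaussian moment generating function gives

$$\mathbb E\rho(z)=1,\qquad\mathbb E\big[\rho(z)\langle G,\Phi(z)\rangle\big]=\beta\,\Gamma(z,z),\qquad\mathbb E\big[\rho(z)\rho(z')\big]=e^{\beta^2\Gamma(z,z')}.$$

Put $r=3^{-k}\beta M/\sqrt N$, so that $r\asymp\sqrt j\,2^{-j/2}$. By (7),

$$\mathbb E\bar\rho=1,\qquad\mathbb E\langle G,V\rangle=r\sqrt N. \tag{9}$$

By (7), (8) and the inequality $|e^x-1|\le|x|e^{|x|}$,

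$$\mathbb E|V|^2=\iint\Gamma e^{\beta^2\Gamma}=\iint\Gamma\big(e^{\beta^2\Gamma}-1\big)\le C_1\beta^2M2^{-j}=C_2r^2, \tag{10}$$

where $C_2=9^kC_1$.

**Step 4: truncation.** For $b\ge1$, let $E$ be the event that $\bar\rho>b$ or $|V|>br$. By (9), (10) and Markov's inequality, $\mathbb P(E)\le1/b+C_2/b^2$. Since $\mathbb E|G|^4\le3N^2$, Hölder's inequality gives

$$\mathbb E\big[\langle G,V\rangle\mathbf 1_E\big]\le3^{1/4}C_2^{1/2}\,r\sqrt N\;\mathbb P(E)^{1/4}.$$

Fix $b$, depending only on $k$, so that the right side is at most $r\sqrt N/2$.

Let $\mathcal C_r=\{x\in\mathcal C:|x|\le r\}$. This set contains $0$, and it contains $V/b$ outside $E$. So (9) gives

$$\mathbb E\sup_{x\in\mathcal C_r}\langle G,x\rangle\ge\frac{r\sqrt N}{2b}. \tag{11}$$

**Step 5: packing.** Take a maximal $r/(4b)$-separated subset of $\mathcal C_r$, and let $J$ be its size. It is also an $r/(4b)$-net. The expected maximum of $J$ centred Gaussian variables of variance at most $r^2$ is at most $r\sqrt{2\log J}$. Hence the left side of (11) is at most

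$$r\sqrt{2\log J}+\frac{r\sqrt N}{4b}.$$

It follows that $\log J\ge N/(32b^2)$.

By (6), each $x\in\mathcal C$ is $4^k2^{j/2}$ times the vector of coefficients $(\langle f,e_R\rangle)_R$ of some $f\in\mathcal B$. By Bessel's inequality, $\mathcal B$ contains $J$ functions whose pairwise distances in $L_2([0,1]^k)$ are at least

$$\varepsilon_j=4^{-k}2^{-j/2}\frac r{4b}\asymp2^{-j}\sqrt j.$$

For small $\varepsilon$, take the largest $j$ with $\varepsilon_j\ge\varepsilon$. Then $j\asymp\log(1/\varepsilon)$ and $2^j\asymp\varepsilon^{-1}\sqrt j$. Therefore

$$N\asymp2^jj^{k-1}\asymp\varepsilon^{-1}\log^{k-1/2}(1/\varepsilon).$$

This proves part 1.

**Step 6: shattering.** Now let $k\ge1$. Suppose that $S$ is $\varepsilon$-shattered by $\mathcal B$.

For a sign vector $\chi$ on $S$, take half the difference of the functions that realize $\chi$ and $-\chi$. This gives $f\in\mathcal B$ with $\chi f\ge\varepsilon/2$ on $S$. The restriction $\mathcal B|_S$ is thus a polytope whose support function is at least that of the cube $[-\varepsilon/2,\varepsilon/2]^S$. Hence

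$$[-\varepsilon/2,\varepsilon/2]^S\subset\mathcal B|_S. \tag{12}$$

The class $\mathcal B$ is stable under translations, and under multiplication by the indicator of a box. Place two translates of $S$ in disjoint boxes, and average two functions of $\mathcal B$ supported in these boxes. This shows that $v(\mathcal B,\varepsilon/2)\ge2v(\mathcal B,\varepsilon)$. So (F1) applies to $\mathcal B$.

Taking for $\chi$ the signs given by (F2), we get $|S|\varepsilon/2\le C\Lambda(|S|)$ when $|S|\ge2$. Hence $v(\mathcal B,\varepsilon)\le C'\varepsilon^{-1}\Lambda(1/\varepsilon)$ for small $\varepsilon$. With (F1), this proves (5).

Finally, let $k\ge2$. By the law of large numbers, a finite family that is $2\varepsilon$-separated for Lebesgue measure is $\varepsilon$-separated for some empirical measure. Part 1 and (F1) therefore give

$$v(\mathcal B,\varepsilon)\ge c\,\varepsilon^{-1}\Lambda(1/\varepsilon)$$

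for small $\varepsilon$. Take $\varepsilon=c'\Lambda(m)/m$ with $c'$ small enough. For large $m$ the right side is at least $m$, and (12) gives part 2. The remaining values of $m$ are covered by enlarging $C_k$. ∎

**The lower bound in Example 4.** Write $W(z)$ as the integral of $\mathbf 1_{(0,z]}$ against white noise. By (6), $W$ is the sum of $4^{-k}2^{-j/2}\langle G,\Phi(\cdot)\rangle$ and an independent centred Gaussian process. Put

$$\delta_j=4^{-k}2^{-j/2}\frac{r\sqrt N}{4b}\asymp2^{-j/2}j^{k/2}.$$

The supremum in (11) is an $r$-Lipschitz function of $G$. Anderson's inequality, followed by Gaussian concentration, gives

$$\mathbb P\Big(\sup_z|W(z)|\le\delta_j\Big)\le\mathbb P\Big(\sup_{x\in\mathcal C_r}\langle G,x\rangle\le\frac{r\sqrt N}{4b}\Big)\le e^{-N/(32b^2)}.$$

For the largest $j$ with $\delta_j\ge\varepsilon$, we have $N\asymp\varepsilon^{-2}\log^{2k-1}(1/\varepsilon)$. ∎

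## Appendix C. Proof of Proposition 3

Fix $u\in\operatorname{span}\mathcal H$ and $K,\eta>0$. Let $g_n$ be the multiple of $f_{T_n}$ given by Proposition 1. Then

$$\|g_n\|\le R_n:=K+\sqrt{2Kt_n}=o\big(n/\Lambda(n)\big).$$

By (4) and the strong law of large numbers, almost surely

$$\limsup_nZ_n(g_n)\le e^{-K}+e^\eta Z(u).$$

Following Bartlett and Traskin (2007), let $\bar g$ denote $g$ clipped to $[-K,K]$. It has the same sign as $g$, and $Z_n(\bar g)\le Z_n(g)+e^{-K}$.

By (H1), every $g$ with $\|g\|\le R_n$ is a sum of $\binom dk$ functions, one for each set of $k$ coordinates. Each of them belongs to $2\ell R_n\mathcal B$ in its own coordinates. The loss $e^{-y\bar g(x)}$ lies in $[0,e^K]$ and is $e^K$-Lipschitz in $g(x)$.

By (5), at any fixed radius, the logarithms of the empirical covering numbers of these losses are $O(R_n\Lambda(R_n))=o(n)$. The probabilities in (F3) are thus summable in $n$. By the Borel–Cantelli lemma, almost surely

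$$\sup_{\|g\|\le R_n}|Z_n(\bar g)-Z(\bar g)|\to0.$$

Consequently $\limsup_nZ(\bar g_n)\le2e^{-K}+e^\eta Z(u)$. By (F4), almost surely

$$\limsup_n\big(L(f_{T_n})-L^*\big)^2\le2\big(2e^{-K}+e^\eta Z(u)-Z^*\big).$$

Since $P$ is admissible, the right side tends to zero along a suitable sequence of triples $(u,K,\eta)$. ∎

## Appendix D. Proof of Proposition 4

If (1) fails, then along some infinite set of sample sizes one of the following holds, with constants $T$ or $c>0$:

1. $t_n\le T$;
2. $t_n\ge c\tau_n$ and $t_n/n^2\to0$, which forces $k\ge2$;
3. $t_n\ge cn^2$.

Below, $n$ is restricted to that set. In all three constructions $X\in\mathbb R^k$, so $P$ is admissible by Remark 1.

### Case 1 ($t_n\le T$)

Let $X$ be uniform on the unit interval of the first axis. Cut this interval into $4T\ell$ equal pieces, and give them alternating deterministic labels. Then $L^*=0$.

Group the pieces into $2T\ell$ consecutive pairs. By (H3), $f_{t_n}$ has fewer than $T\ell$ jumps, so it is constant on at least half of the pairs. Hence $L(f_{t_n})\ge1/4$.

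### Case 2 ($c\tau_n\le t_n=o(n^2)$)

**A pattern of cubes.** Take the set $S_m$ of Proposition 2. Rank its points along each axis, breaking ties arbitrarily. Replace the point with ranks $(r_1,\dots,r_k)\in[m]^k$ by the cube

$$\prod_a\Big[\frac{r_a-1/2}m,\frac{r_a}m\Big].$$

These $m$ cubes have pairwise disjoint projections on each of the $k$ axes.

The points of $S_m$ whose $a$-th coordinate lies in a given interval have consecutive ranks. So for each box $B$ meeting $S_m$, there is a box inside $[0,1]^k$ that contains the cubes of the points of $B$ and misses the other cubes. Hence any assignment of values in $[-1,1]$ to the cubes is realized by an element of $(C_km/\Lambda(m))\mathcal B$ supported in $[0,1]^k$.

**The distribution.** Put $A=10^4$. Let $p\in(0,1)$ be a small number, to be fixed below in terms of $c$ and $k$ only.

Generation $0$ consists of the single cube $[0,1]^k$, and $N_0=1$. Suppose that generation $i-1$ has $N_{i-1}$ cubes. Choose a sample size $n_i$, larger than the previous ones, such that

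$$m_i:=\lceil Apn_i/N_{i-1}\rceil\ge\max(2,\sqrt{n_i}).$$

Replace each cube by a scaled copy of the pattern with $m_i$ cubes. Generation $i$ then has $N_i=m_iN_{i-1}$ cubes, again with disjoint projections, and

$$Apn_i\le N_i\le2Apn_i.$$

Summing over the parent cubes, we see that any assignment of values in $[-1,1]$ to the cubes of generation $i$ is realized by an element of

$$\big(C_kN_i/\Lambda(m_i)\big)\,\mathcal B \tag{13}$$

supported in $[0,1]^k$.

Let $\mu$ be the probability measure that gives mass $1/N_i$ to each cube of generation $i$, for all $i$. Define $P$ as follows.

- With probability $p$, draw $X$ from $\mu$. Independently of $X$, set $Y=-1$ with probability $1/3$, and $Y=1$ otherwise.
- With probability $1-p$, set $X=(2,\dots,2)\in\mathbb R^k$ and $Y=1$.

The constant $1$ is a Bayes classifier, and

$$L(f)-L^*\ge\frac p3\,\mu(f<0). \tag{14}$$

**The sample.** Let $n=n_i$; from now on, "cube" refers to generation $i$. Call an example *crowded* if it shares a cube with another example.

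The expected number of crowded examples is at most $(pn)^2/N_i\le pn/A$. The number of negative examples is binomial with mean $pn/3$. So, for large $i$, the following event has probability at least $1/3$: at most $2pn/A$ examples are crowded, and at least $pn/4$ are negative. We work on this event.

**AdaBoost fits the noise.** Put $K=\log(A/p)$. Using (13) and the box $(1,2]^k$, choose a function $u$ that equals:

- $KY_s$ on each cube containing exactly one example $(X_s,Y_s)$;
- $0$ on the other cubes;
- $K$ at $(2,\dots,2)$.

Then $Z_n(u)\le e^{-K}+2p/A=3p/A$. By (H2) and $m_i\ge\sqrt n$, for large $i$,

$$\|u\|\le2^kK\Big(1+\frac{C_kN_i}{\Lambda(m_i)}\Big)\le C'Kp\sqrt{\tau_n},$$

where $C'$ depends only on $k$.

Apply Proposition 1 with $T=t_n$ and $\eta=4$. The resulting multiple $g$ of $f_{t_n}$ satisfies

$$Z_n(g)\le\max\Big\{\frac{3e^4p}A,\ \frac{C'^2p^2\log^2(A/p)}{8c}\Big\}.$$

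The first term is less than $p/50$. We fix $p$ so small that the second is too.

A negative example with $g>-1$ contributes more than $1/e$ to $nZ_n(g)$, so there are at most $epn/50$ of them. The number of negative examples that are not crowded and have $g\le-1$ is thus at least

$$pn\Big(\frac14-\frac2A-\frac e{50}\Big)\ge0.19\,pn.$$

These examples lie in distinct cubes.

**The noise spreads over the cubes.** Since the projections are disjoint, a split cuts at most one cube. By (H1), a tree is nonconstant on fewer than $\ell$ cubes. Therefore

$$\sum_{\text{cubes }Q}\Big(\sup_Qg-\inf_Qg\Big)\le2\ell\,\|g\|.$$

By (3) and $t_n=o(n^2)$, the right side is bounded by a deterministic $o(n)$. So $g$ oscillates by $1$ or more on only $o(n)$ cubes.

For large $i$, it follows that $g<0$ throughout at least $pn/6$ cubes. Then

$$\mu(f_{t_n}<0)\ge\frac{pn}{6N_i}\ge\frac1{12A}.$$

By (14), $\mathbb E L(f_{t_n})-L^*\ge p/(108A)$ at $n=n_i$, for all large $i$.

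### Case 3 ($t_n\ge cn^2$)

As in Jiang (2002), we use a one-dimensional example. Let $X$ be uniform on the unit interval of the first axis. Let $Y=-1$ with probability $p\le1/4$, independently of $X$. Then

$$L(f)-L^*=(1-2p)\,P(f(X)<0).$$

Sort the sample by position. With probability tending to one, there are at most $2pn$ negative examples, and the labels change sign at least $\ell$ times. We work on this event. By (H3), every tree then misclassifies some example.

**The loss is small.** The labels are interpolated by the constant $1$ plus, for each negative example, the difference of two stumps. For large $n$, this function $u$ has $\|u\|\le1+4pn\le5pn$. In each round,

$$1=\sum_iw_iY_iu(X_i)\le\gamma_t\|u\|.$$

By (2), $Z_n(f_{t_n})\le\zeta$, where $\zeta=\exp(-c/(50p^2))$. Hence at most $\zeta n$ negative examples have $f_{t_n}\ge0$.

**The chosen trees do not cut between equal labels.** Consider two neighbouring examples with the same label. Suppose that $h_t$ is not constant on the closed interval between them. We look at the sequence of values of $h_t$ on the sorted sample.

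- If $h_t$ differs at the two examples, flip the value that is wrong. The number of sign changes does not increase.
- If $h_t$ agrees at the two examples, it has at least two jumps between them. The sequence then has at most $\ell-3$ sign changes. Flip any wrong value; at most $\ell-1$ sign changes result.

By (H3), the new sequence is realized by a tree. All weights are positive, so this tree is strictly better than $h_t$, a contradiction. Hence $f_{t_n}$ is constant between any two neighbours with the same label.

**The risk.** Let $\Delta_1,\dots,\Delta_{n-1}$ be the lengths of the gaps between neighbours. For uniform spacings, $\mathbb E\Delta_s=1/(n+1)$ and $\mathbb E\sum_s\Delta_s^2\le2/n$.

The gaps with two negative endpoints have expected total length $p^2(n-1)/(n+1)$. On our event, $f_{t_n}<0$ on all but at most $\zeta n$ of them. By the Cauchy–Schwarz inequality, the exceptional gaps have total length at most $(\zeta n\sum_s\Delta_s^2)^{1/2}$. Therefore

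$$\mathbb E\,P\big(f_{t_n}(X)<0\big)\ge p^2-\sqrt{2\zeta}-o(1).$$

For small $p$, we have $p^2>\sqrt2\,e^{-c/(100p^2)}=\sqrt{2\zeta}$. The expected excess risk then stays bounded away from zero. ∎

## References

- P. L. Bartlett and M. Traskin. AdaBoost is consistent. *Journal of Machine Learning Research*, 8:2347–2368, 2007.
- D. Bilyk, M. T. Lacey and A. Vagharshakyan. On the small ball inequality in all dimensions. *Journal of Functional Analysis*, 254, 2008.
- R. Blei, F. Gao and W. V. Li. Metric entropy of high dimensional distributions. *Proceedings of the American Mathematical Society*, 135, 2007.
- L. Devroye, L. Györfi and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.
- T. Dunker, T. Kühn, M. Lifshits and W. Linde. Metric entropy of integration operators and small ball probabilities for the Brownian sheet. *Journal of Approximation Theory*, 101, 1999.
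- Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55, 1997.
- W. Jiang. On weak base hypotheses and their implications for boosting regression and classification. *Annals of Statistics*, 30, 2002.
- W. Jiang. Process consistency for AdaBoost. *Annals of Statistics*, 32:13–29, 2004.
- J.-P. Kahane. Sur le chaos multiplicatif. *Annales des sciences mathématiques du Québec*, 9, 1985.
- J. Matoušek, A. Nikolov and K. Talwar. Factorization norms and hereditary discrepancy. *International Mathematics Research Notices*, 2020.
- I. Mukherjee, C. Rudin and R. E. Schapire. The rate of convergence of AdaBoost. *Journal of Machine Learning Research*, 14, 2013.
- A. Nikolov. Tighter bounds for the discrepancy of boxes and polytopes. *Mathematika*, 63, 2017. arXiv:1701.05532.
- M. Rudelson and R. Vershynin. Combinatorics of random processes and sections of convex bodies. *Annals of Mathematics*, 164, 2006. arXiv:math/0404192.
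- M. Talagrand. The small ball problem for the Brownian sheet. *Annals of Probability*, 22, 1994.
- M. Telgarsky. Boosting with the logistic loss is consistent. *Conference on Learning Theory*, 2013. arXiv:1305.2648.
- V. N. Temlyakov. An inequality for trigonometric polynomials and its application for estimating the entropy numbers. *Journal of Complexity*, 11, 1995.
- T. Zhang. Statistical behavior and consistency of classification methods based on convex risk minimization. *Annals of Statistics*, 32, 2004.
- T. Zhang and B. Yu. Boosting with early stopping: convergence and consistency. *Annals of Statistics*, 33, 2005.
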